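# Stable Acceleration of Online Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best exponential rate at which the expected hypothesis of a learning algorithm can approach the minimizer of a quadratic potential, when the hypothesis itself must stay bounded. The rate is found for every Mercer kernel on a compact domain, and in general Hilbert spaces for every condition number. It equals the accelerated rate of the Chebyshev iteration if and only if the condition number is at most 9. For large condition numbers it is asymptotically four times the rate of gradient descent. It is attained by adding to the online algorithm of Smale and Yao a correction that tends to zero faster than any power, uniformly in the sample.

## 1 Introduction

Let examples $(x_t,y_t)$ be drawn independently from an unknown probability measure $\rho$, and let $f_\lambda^*$ minimize

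$$\int (f(x)-y)^2\,d\rho+\lambda\|f\|_K^2$$

over a Reproducing Kernel Hilbert Space (RKHS). [Smale and Yao 2006] approximate $f^*_\lambda$ by a stochastic gradient method and split its error into an *initial error* and a *sample error*. The sample error decays only like a power of $t$, but it comes from a term of mean zero. So the *expected* hypothesis converges faster than any power of $t$. The batch solution lacks this property: its bias is in general of order $1/t$.

We ask how fast the expected hypothesis can be made to converge. The bias is the error that remains when independent runs are averaged, so the answer also says how far such averaging can go. The averaged update equation is a deterministic gradient method, and it can be accelerated by momentum or by Chebyshev steps. But the random hypothesis may then blow up. We therefore pose the question for algorithms that stay bounded, and put no other restriction on them.

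Under the hypotheses of Smale and Yao, with inverse condition number $\alpha$, the smallest possible bias is $e^{-R(\alpha)t+o(t)}$ for an explicit function $R$. It satisfies

$$R(\alpha)=\log\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\iff\alpha\ge\frac19,\qquad\qquad R(\alpha)\sim8\alpha\quad(\alpha\to0).$$

For a given kernel the same function appears, with $\alpha$ replaced by a number that compares the examples with one another.

Section 2 states the result for kernels, Theorem A. Section 3 gives the algorithm and Theorem B in general Hilbert spaces, and deduces Theorem A. Theorem B is proved in Section 4. Section 5 discusses earlier work, and Section 6 finds the optimal error exponent for averages of independent runs. Appendix A contains the estimates on polynomials.

### 1.1 Notation

For $s\ge0$ put

$$D(s)=\sup_{\tau\ge0}\,(s\tau-\log\cosh\tau).\tag{1}$$

Thus $D(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)$ for $s\le1$, and $D(s)=\infty$ for $s>1$. For $a\in(0,1)$ define

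$$h(a)=\log\frac{1+\sqrt a}{1-\sqrt a},\qquad s(a)=\max\{s\in[0,1]:D(s)\le s\,h(a)\},\qquad R(a)=s(a)h(a).\tag{2}$$

Note that $\cosh h(a)=(1+a)/(1-a)$.

Hilbert spaces are real and separable, and are complexified when needed. Suppose each probability measure $\rho$ on a space $Z$ determines a target $w^*_\rho$ in a Hilbert space $W$. A *rule* is a sequence of measurable maps $g_t:Z^t\to W$, applied to $t$ independent examples from $\rho$. Its *bias* and *size* are

$$b_t=\sup_\rho\|\mathbb E[g_t]-w^*_\rho\|,\qquad V_t=\sup_\rho\mathbb E\|g_t\|.$$

The rule is *stable* if $\sup_tV_t<\infty$. Our targets are bounded, so every rule with uniformly bounded mean square error is stable. Randomized rules are covered as well, since averaging over the extra randomness preserves $b_t$ and does not increase $V_t$.

## 2 The Optimal Rate in RKHS

Let $X\subseteq\mathbb R^d$ be closed and $Z=X\times[-M,M]$ with $M>0$. Let $K$ be a Mercer kernel on $X$ with $C_K^2=\sup_xK(x,x)<\infty$. Write $\mathscr H_K$ for its RKHS and $K_x=K(x,\cdot)$. Fix $\lambda>0$ and take $f_\lambda^*$ as the target. For $\theta\in(1/2,1)$, the algorithm of Smale and Yao is

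$$f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big),\qquad f_1=0,\qquad\gamma_t=\frac1{(\lambda+C_K^2)t^\theta}.\tag{3}$$

Their bounds depend on $\alpha=\lambda/(\lambda+C_K^2)$. The optimal bias depends on

$$\alpha_*=\inf_{x,x'\in X,\ f\ne0}\ \frac{f(x')^2+\lambda\|f\|_K^2}{f(x)^2+\lambda\|f\|_K^2}\ \ge\ \alpha.\tag{4}$$

We assume $\alpha_*<1$. Otherwise $f^*_\lambda$ is linear in $\rho$ and has an unbiased estimator.

**Theorem A.** *(1) For every stable rule there is $c>0$ such that $b_t\ge c\,e^{-R(\alpha_*)t}$ for all $t$.*

*(2) Suppose that $X$ is compact or that $\alpha_*=\alpha$. Then there is a stable rule with*

$$b_t=e^{-R(\alpha_*)t+o(t)}\qquad\text{and}\qquad\sup_{Z^t}\|g_t-f_{t+1}\|_K=O(t^{-k})\ \text{ for every }k.$$

The proof is given at the end of Section 3.

*Remark 2.1.* The last estimate holds for every sample. Hence the probabilistic bounds known for (3) hold for $g_t$ too, with a negligible extra term.

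*Remark 2.2.* Suppose $K(x,x)=1$ for all $x$, and let $k_0=\inf_{x,x'}|K(x,x')|$. Then

$$\frac{\alpha_*}{(1-\alpha_*)^2}=\frac{\lambda(1+\lambda)}{1-k_0^2}.\tag{5}$$

Indeed, $\alpha_*$ is the largest $a$ for which all the operators $\lambda(1-a)I+K_{x'}\otimes K_{x'}-aK_x\otimes K_x$ are positive semi-definite. Positivity can fail only when $K_x,K_{x'}$ span a plane, and only on that plane. There the trace is positive and the determinant is $\lambda(1+\lambda)(1-a)^2-a(1-K(x,x')^2)$, which gives (5).

So the Chebyshev rate $h(\alpha_*)$ is attainable on a compact $X$ exactly when $\lambda(1+\lambda)\ge\frac9{64}(1-k_0^2)$. For the Gaussian kernel on all of $\mathbb R^d$ we have $k_0=0$ and $\alpha_*=\alpha$, and the condition becomes $\lambda\ge1/8$.

## 3 A Corrected Stochastic Gradient Algorithm in Hilbert Spaces

For $z\in Z$ let $A(z)$ be a symmetric operator on $W$ and let $B(z)\in W$. The maps $B$ and $z\mapsto A(z)w$ are assumed measurable.

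**Finiteness Condition.** For all $z\in Z$, $\mu_{\min}I\le A(z)\le\mu_{\max}I$ and $\|B(z)\|\le\beta$, where $\mu_{\min}>0$.

The target is $w^*=-\hat A^{-1}\hat B$, where $\hat A=\mathbb E[A(z)]$ and $\hat B=\mathbb E[B(z)]$. Write $A_t=A(z_t)$ and $B_t=B(z_t)$. The stochastic gradient method is

$$w_{t+1}=w_t-\gamma_t(A_tw_t+B_t),\qquad w_1=0,\qquad0<\gamma_t\le1/\mu_{\max}.\tag{6}$$

Clearly $\|w^*\|\le\beta/\mu_{\min}$, and by induction $\|w_t\|\le\beta/\mu_{\min}$. By independence,

$$\mathbb E[w_{t+1}]-w^*=-\pi_t(\hat A)w^*,\qquad\pi_t(\xi)=\prod_{i=1}^t(1-\gamma_i\xi).\tag{7}$$

**Definition A.** 1) The inverse condition number is $\alpha=\mu_{\min}/\mu_{\max}$. The *relative* inverse condition number is

$$\alpha_*=\max\{a:A(z')\ge aA(z)\text{ for all }z,z'\in Z\}\ \ge\ \alpha.$$

We assume $\alpha_*<1$.

2) The family $(A,B)$ is *nondegenerate* if there are $z_j,z_j'\in Z$ and unit vectors $e_j$ with

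$$\langle(A(z_j')-\alpha_*A(z_j))e_j,e_j\rangle\to0,\qquad\liminf_j|\langle B(z_j')-\alpha_*B(z_j),e_j\rangle|>0.\tag{8}$$

Sequences with the first property always exist, by the maximality of $\alpha_*$. The second property excludes, for instance, a target that does not depend on $\rho$.

We now describe the correction. Put $P_t=(A_t-\mu_{\min}I)/(\mu_{\max}-\mu_{\min})$, so that $0\le P_t\le I$. Alongside (6), and on the same examples, run

$$u_{1,0}=B_1,\qquad u_{t,k}=(I-P_t)u_{t-1,k}+P_tu_{t-1,k-1}\quad(t\ge2),\tag{9}$$

where $u_{t,k}=0$ unless $0\le k\le t-1$. This takes one pass, with $O(t)$ applications of $A_t$ at step $t$.

Let $T_n$ be the Chebyshev polynomial of degree $n\le t$, and let

$$r_n(\xi)=\frac1{\cosh(nh(\alpha))}\,T_n\!\left(\frac{\mu_{\max}+\mu_{\min}-2\xi}{\mu_{\max}-\mu_{\min}}\right).$$

Since $r_n(0)=\pi_t(0)=1$, the quotient $Q(\xi)=(r_n(\xi)-\pi_t(\xi))/\xi$ is a polynomial of degree at most $t-1$. Substitute $\xi=(1-p)\mu_{\min}+p\mu_{\max}$ and define its Bernstein coefficients $c_k$ by

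$$Q(\xi)=\sum_{k=0}^{t-1}c_k\binom{t-1}kp^k(1-p)^{t-1-k}.$$

The corrected hypothesis is

$$g_t=w_{t+1}+\sum_{k=0}^{t-1}c_ku_{t,k}.\tag{10}$$

**Theorem B.** *Assume the finiteness condition, and let $\gamma_t=1/(\mu_{\max}t^\theta)$ with $\theta\in(1/2,1)$.*

*(1) If the family is nondegenerate, then for every stable rule there is $c>0$ such that $b_t\ge c\,e^{-R(\alpha_*)t}$ for all $t$.*

*(2) The rule (10) with $n=\max\{0,\lfloor s(\alpha)t-\sqrt t\rfloor\}$ is stable, has $b_t\le e^{-R(\alpha)t+O(\sqrt t)}$, and satisfies*

$$\sup_{Z^t}\|g_t-w_{t+1}\|=O(t^{-k})\quad\text{for every }k.\tag{11}$$

*(3) If $\{A(z):z\in Z\}$ is totally bounded in the operator norm, then some stable rule satisfies (11) and $b_t\le e^{-R(\alpha_*)t+o(t)}$.*

*Remark 3.1.* The family of all pairs $(A,B)$ allowed by the finiteness condition, with $\beta>0$, has $\alpha_*=\alpha$. It is nondegenerate: take $A(z)=\mu_{\max}I$, $A(z')=\mu_{\min}I$ and $B(z)=B(z')=\beta e$ for a unit vector $e$. So $R(\alpha)$ is the exact rate for the class studied by Smale and Yao, in every dimension. For a nondegenerate family that has $\alpha<\alpha_*$ and is not totally bounded, we only know that the rate lies between $R(\alpha)$ and $R(\alpha_*)$.

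Parts (1) and (2) come from the next two propositions. When $\alpha_*=\alpha$ they match, and give the whole trade-off between bias and size.

**Proposition 3.2.** *Let $h=h(\alpha)$. For any step sizes as in (6) and integers $0\le n\le t$, the rule (10) satisfies*

$$b_t\le\frac{2\beta}{\mu_{\min}}e^{-nh},\qquad\|g_t-w_{t+1}\|\le\frac{8\beta\,t^{5/2}}{\mu_{\min}}\left(\prod_{i=1}^t(1-\gamma_i\mu_{\min})+e^{tD(n/t)-nh}\right).$$

**Proposition 3.3.** *Let the family be nondegenerate and $h=h(\alpha_*)$. There is $c_0>0$, depending only on the family, such that for every rule, every $t$ and every real $n\ge0$,*

$$b_t\le c_0e^{-nh}\quad\Longrightarrow\quad V_t+\frac\beta{\mu_{\max}}\ge c_0\,e^{(t+1)D(n/(t+1))-nh}.$$

*Remark 3.4.* If $\alpha>1/9$, then $D(1)=\log2<h(\alpha)$ and we may take $n=t$. The rule (10) is then stable, and its mean is exactly the $t$-th Chebyshev iterate for the unknown $\hat A,\hat B$. If $\alpha_*=\alpha<1/9$, any rule with a bias of that order has size at least of order $(2e^{-h(\alpha)})^t$, up to a polynomial factor.

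*Remark 3.5.* The optimal bias is compatible with the mean square error of batch learning. Take $\gamma_t=\min\{1/\mu_{\max},4/(\mu_{\min}t)\}$, so that the product in Proposition 3.2 is $O(t^{-4})$. The orthogonality argument of [Section 4, Smale and Yao 2006] bounds the mean square sample error of (6) by a constant times

$$\sum_{k\le t}\gamma_k^2\prod_{k<i\le t}(1-\gamma_i\mu_{\min})^2=O(1/t).$$

Take $n=\lfloor s(\alpha)t-C\log t\rfloor$ with $C$ large. By Lemma A.1 the correction is $O(t^{-3/2})$. Hence $\mathbb E\|g_t-w^*\|^2=O(1/t)$ and $b_t\le t^{O(1)}e^{-R(\alpha)t}$.

*Proof.* **(Theorem A.)** Take $W=\mathscr H_K$, $A(z)f=f(x)K_x+\lambda f$ and $B(z)=-yK_x$. Then $w^*=f^*_\lambda$, and (6) is (3). The finiteness condition holds with $\mu_{\min}=\lambda$, $\mu_{\max}=\lambda+C_K^2$ and $\beta=C_KM$. The two definitions of $\alpha_*$ agree.

Choose $x_j,x_j'$ and unit vectors $e_j$ approaching the infimum in (4). Then

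$$\lambda(1-\alpha_*)+e_j(x_j')^2-\alpha_*e_j(x_j)^2\to0,$$

so $\liminf_j|e_j(x_j)|>0$. With $z_j=(x_j,M)$ and $z_j'=(x'_j,0)$, the second inner product in (8) equals $\alpha_*Me_j(x_j)$. The family is therefore nondegenerate, and Theorem B(1) gives part (1).

If $\alpha_*=\alpha$, part (2) follows from Theorem B(2). If $X$ is compact, it follows from Theorem B(3), because $x\mapsto K_x\otimes K_x$ is continuous in the operator norm. □

## 4 Proof of Theorem B

We begin with the lower bound. The mean of a rule is a polynomial in $\rho$, so it can be evaluated at a signed measure for which $\hat A$ is singular. At that measure it cannot solve $\hat Aw+\hat B=0$. We transfer this failure back to probability measures.

*Proof.* **(Proposition 3.3.)** We may assume $V_t<\infty$. Put $U=V_t+\beta/\mu_{\max}$. For $z,z'\in Z$ let $\rho_p=p\delta_z+(1-p)\delta_{z'}$, and let $A_p,B_p,G(p)$ be the means of $A,B,g_t$ under $\rho_p$. They are polynomials in $p$, and we extend them to $p\in\mathbb C$. Explicitly,

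$$G(p)=\sum_{\mathbf z\in\{z,z'\}^t}g_t(\mathbf z)\,p^{k(\mathbf z)}(1-p)^{t-k(\mathbf z)},$$

where $k(\mathbf z)$ counts the occurrences of $z$. Let $\omega=|p|+|1-p|$. Comparison with the probability measure $\rho_{|p|/\omega}$ gives

$$\|G(p)\|\le\omega^tV_t.\tag{12}$$

Define $F(p)=(A_pG(p)+B_p)/\mu_{\max}$. By (12), $\|F(p)\|\le\omega^{t+1}U$ for all $p\in\mathbb C$. For $p\in[0,1]$ we have $\mu_{\max}F(p)=A_p(G(p)-w^*_{\rho_p})$, whence $\|F(p)\|\le b_t$.

Substitute $p=(1-\cosh\zeta)/2$. Then

$$\omega=|\sinh(\zeta/2)|^2+|\cosh(\zeta/2)|^2=\cosh(\operatorname{Re}\zeta).$$

The line $\operatorname{Re}\zeta=0$ is mapped onto $[0,1]$, and $\zeta=h$ is mapped to $p_*=-\alpha_*/(1-\alpha_*)$. For $\tau>h$, Hadamard's three lines theorem on the strip $0\le\operatorname{Re}\zeta\le\tau$ gives

$$\|F(p_*)\|\le b_t^{\,1-h/\tau}\,\big(U\cosh^{t+1}\tau\big)^{h/\tau}.\tag{13}$$

Now take $(z,z')=(z_j,z_j')$ from (8), and put $H_j=A(z_j')-\alpha_*A(z_j)$. We have

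$$(1-\alpha_*)\mu_{\max}\langle F(p_*),e_j\rangle=\langle G(p_*),H_je_j\rangle+\langle B(z_j')-\alpha_*B(z_j),e_j\rangle.$$

Since $0\le H_j\le\mu_{\max}I$, we get $\|H_je_j\|^2\le\mu_{\max}\langle H_je_j,e_j\rangle\to0$. By (12), $G(p_*)$ is bounded uniformly in $j$. Letting $j\to\infty$ shows that the right side of (13) is at least a constant $c_0>0$ depending only on the family. We may assume $c_0\le\beta/\mu_{\max}$.

If $b_t\le c_0e^{-nh}$, this inequality rearranges to

$$U\ge c_0\,e^{n(\tau-h)}(\cosh\tau)^{-(t+1)}\qquad(\tau>h).$$

The same bound holds for $0\le\tau\le h$, because $U\ge c_0$. Take the supremum over $\tau$ and use (1). □

For the upper bound, the next lemma deals with the fact that the operators $A_t$ do not commute.

**Lemma 4.1.** *A step of (9) does not increase $\sum_k\|u_{t,k}\|^2$. In particular this sum is at most $\beta^2$.*

*Proof.* For $0\le P\le I$ and $u,v\in W$,

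$$\langle(I-P)u,u\rangle+\langle Pv,v\rangle-\|(I-P)u+Pv\|^2=\langle P(I-P)(u-v),u-v\rangle\ge0.$$

Apply this with $P=P_t$, $u=u_{t-1,k}$ and $v=u_{t-1,k-1}$, and sum over $k$. □

*Proof.* **(Proposition 3.2.)** Let $\hat P=\mathbb E[P_t]$. By independence and induction,

$$\mathbb E[u_{t,k}]=\binom{t-1}k\hat P^k(I-\hat P)^{t-1-k}\hat B.$$

So the correction has mean $Q(\hat A)\hat B=(\pi_t-r_n)(\hat A)w^*$. Together with (7) this gives $\mathbb E[g_t]-w^*=-r_n(\hat A)w^*$. The first bound follows, since $|r_n|\le2e^{-nh}$ on $[\mu_{\min},\mu_{\max}]$.

Let $d_0,\dots,d_t$ be the Bernstein coefficients of $r_n-\pi_t$ in degree $t$, and let $\bar d=\max_k|d_k|$. Each factor of $\pi_t$ has the form

$$(1-p)(1-\gamma_i\mu_{\min})+p(1-\gamma_i\mu_{\max}).$$

Hence each Bernstein coefficient of $\pi_t$ is an average of numbers between $0$ and $\prod_i(1-\gamma_i\mu_{\min})$. Applying Lemma A.2 with $N=2$ to $r_n$, we obtain

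$$\bar d\le\prod_{i=1}^t(1-\gamma_i\mu_{\min})+2(t+1)e^{tD(n/t)-nh}.\tag{14}$$

Comparing coefficients in $\xi Q=r_n-\pi_t$ gives, with $c_{-1}=c_t=0$,

$$\mu_{\min}\frac{t-k}t\,c_k+\mu_{\max}\frac kt\,c_{k-1}=d_k\qquad(0\le k\le t).$$

The larger of the two weights on the left is at least $\mu_{\min}/2$. On an initial range of $k$ it is the first weight, and there $|c_k|\le|c_{k-1}|+2\bar d/\mu_{\min}$. On the remaining range it is the second, and there $|c_{k-1}|\le|c_k|+2\bar d/\mu_{\min}$. Working inward from both ends gives $|c_k|\le2t\bar d/\mu_{\min}$ for all $k$.

By Lemma 4.1 and the Cauchy–Schwarz inequality, $\|g_t-w_{t+1}\|\le2\beta t^{3/2}\bar d/\mu_{\min}$. Now use (14). □

*Proof.* **(Theorem B, parts (1) and (2).)** Consider a stable rule. By Lemma A.1(2), the conclusion of Proposition 3.3 fails for $n=s(\alpha_*)(t+1)+C$, where $C$ is a large constant independent of $t$. Hence $b_t>c_0e^{-nh(\alpha_*)}$, which is part (1).

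For the value of $n$ in part (2), Lemma A.1(2) gives $tD(n/t)-nh(\alpha)\le-c\sqrt t$ for large $t$. Also $\prod_{i\le t}(1-\alpha i^{-\theta})\le e^{-\alpha t^{1-\theta}}$. Proposition 3.2 now gives (11) and the bound on $b_t$. Stability follows because $w_{t+1}$ is bounded. □

*Remark 4.2.* Every rate below $R(\alpha)$ is attained by a stable rule that stores a bounded number of vectors. Fix $s\in(0,s(\alpha))$, a block length $\ell$, and $n=\lfloor s\ell\rfloor$. On each block of $\ell$ examples, update $w\mapsto\Phi w+\Psi$ as follows.

- For $\Phi w$, apply $\ell$ steps of the recursion in (9) to the single vector $w$, and combine the results with the Bernstein coefficients of $r_n$ in degree $\ell$.
- For $\Psi$, run (9) on the block, and combine the results with the Bernstein coefficients of $(r_n(\xi)-1)/\xi$ in degree $\ell-1$.

By Lemmas 4.1 and A.2, $\Psi$ is bounded and $\|\Phi\|\le2(\ell+1)^{3/2}e^{\ell D(n/\ell)-nh(\alpha)}$, which is at most $1/2$ for large $\ell$. So the iterates are bounded. Each block multiplies $\mathbb E[w]-w^*$ by $r_n(\hat A)$, so the rate is at least $(nh(\alpha)-\log2)/\ell$.

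For part (3) we need the following sets. Let $\Sigma_N$ be the simplex of probability vectors in $\mathbb R^N$, and let

$$\Omega_N(a)=\Big\{p\in\mathbb C^N:\ \sum_ip_i=1,\ \ \sum_i|p_i|\le\cosh h(a)\Big\}.$$

**Lemma 4.3.** *Let $0<a<\alpha_*$, and put*

$$2\delta=\mu_{\min}\frac{\alpha_*-a}{\alpha_*(1-a)},\qquad L=\mu_{\max}\cosh h(a).$$

*For any members $A^1,\dots,A^N$ of the family, any $p\in\Omega_N(a)$ and any $\gamma\ge0$, the operator $A[p]=\sum_ip_iA^i$ satisfies*

$$\|A[p]^{-1}\|\le\frac1{2\delta},\qquad\|I-\gamma A[p]\|\le1-2\gamma\delta+\frac{\gamma^2L^2}2.$$

*Proof.* Let $\nu$ be the sum of the negative parts of the numbers $\operatorname{Re}p_i$. Then $1+2\nu\le\cosh h(a)$, that is, $\nu\le a/(1-a)$. The Hermitian part of $A[p]$ is $(1+\nu)A_+-\nu A_-$, where $A_\pm$ are convex combinations of the $A^i$. Since $A_+\ge\alpha_*A_-$, it is at least $(1+\nu-\nu/\alpha_*)A_+\ge2\delta I$. This gives the first bound. Since $\|A[p]\|\le L$, we also have $\|I-\gamma A[p]\|^2\le1-4\gamma\delta+\gamma^2L^2$, which gives the second. □

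*Proof.* **(Theorem B, part (3).)** Fix $a\in(0,\alpha_*)$ and $\epsilon\in(0,1/2)$. Take $\delta,L$ from Lemma 4.3 and put $\eta=\min\{1/2,e^{-h(a)/\epsilon}\}$. Constants below may depend on these choices, but not on $t$ or $\rho$.

Choose members $A^1,\dots,A^N$ of the family, with $N\ge3$ and repetitions allowed, that form an $\eta\delta$-net. Define the *label* $\iota(z)$ as the first index $i$ with $\|A(z)-A^i\|\le\eta\delta$, and put $\Delta(z)=A(z)-A^{\iota(z)}$. If $p\in\Sigma_N$ is the law of the label and $\hat\Delta=\mathbb E[\Delta(z)]$, then $\hat A=A[p]+\hat\Delta$.

For any $p\in\Omega_N(a)$ and any operator $\Delta$ with $\|\Delta\|\le\delta$, expand

$$\pi_t(A[p]+\Delta)\,(A[p]+\Delta)^{-1}=\prod_{i=1}^t\big(I-\gamma_iA[p]-\gamma_i\Delta\big)\sum_{l\ge0}\big(-A[p]^{-1}\Delta\big)^lA[p]^{-1}.$$

Collect the terms in which $\Delta$ occurs $j$ times, and regard these occurrences as separate arguments. This defines a $j$-linear map $F_j(p)$, holomorphic in $p$ near $\Omega_N(a)$. By Lemma 4.3, its norm is at most the coefficient of $x^j$ in

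$$\frac1{2\delta-x}\prod_{i=1}^t\Big(1-2\gamma_i\delta+\frac{\gamma_i^2L^2}2+\gamma_ix\Big).$$

This series has nonnegative coefficients. Evaluating it at $x=\delta$ gives

$$\|F_j(p)\|\le\Gamma_t\,\delta^{-j},\qquad\Gamma_t=\frac1\delta\exp\Big(-\delta\sum_{i\le t}\gamma_i+\frac{L^2}2\sum_{i\le t}\gamma_i^2\Big)\le Ce^{-ct^{1-\theta}},$$

where we used $\theta>1/2$. With $p$ the law of the label, (7) becomes

$$\mathbb E[w_{t+1}]-w^*=\sum_{j\ge0}F_j(p)[\hat\Delta,\dots,\hat\Delta]\,\hat B.\tag{15}$$

We estimate this sum and subtract it. For large $t$ let $J=\lceil\epsilon t\rceil$ and $m=t-J-1$. Lemma A.3, applied in the Banach space of bounded $j$-linear maps, gives functions $\tilde F_j$ of the labels of $z_{J+2},\dots,z_t$ such that

$$\|\tilde F_j\|\le Ct^C\Gamma_t\delta^{-j},\qquad\|\mathbb E[\tilde F_j]-F_j(p)\|\le Ct^C\Gamma_t\delta^{-j}e^{-R(a)m},$$

with $C$ independent of $j$. Define

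$$g_t=w_{t+1}-\operatorname{Re}\sum_{j=0}^J\tilde F_j[\Delta(z_2),\dots,\Delta(z_{j+1})]\,B(z_1).$$

Since $\|\Delta(z)\|\le\eta\delta$ and $\eta\le1/2$, we have $\|g_t-w_{t+1}\|\le2\beta Ct^C\Gamma_t$, so (11) holds.

In each summand, $\tilde F_j$, its arguments and $B(z_1)$ are independent. The mean of the summand is therefore $\mathbb E[\tilde F_j][\hat\Delta,\dots,\hat\Delta]\hat B$. Comparing with (15),

$$b_t\le2\beta\,\Gamma_t\big(Ct^Ce^{-R(a)m}+\eta^J\big)=O\big(e^{-(1-\epsilon)R(a)t}\big),$$

because $\eta^J\le e^{-h(a)t}$.

Finally, $R$ is continuous. For each $k$ we can thus choose $a$ and $\epsilon$ so that this rule has $b_t\le e^{-(R(\alpha_*)-1/k)t}$ and $\|g_t-w_{t+1}\|\le t^{-k}$ for all $t\ge t_k$. Take $t_k$ strictly increasing. Use the $k$-th rule for $t_k\le t<t_{k+1}$, and $w_{t+1}$ itself for $t<t_1$. □

## 5 Comparison with Earlier Results

*Batch learning.* The batch solution has bias of order $1/t$ already for $W=\mathbb R$. Jackknife and bootstrap corrections of fixed order raise this to higher powers of $1/t$. See [Zhang, Duchi, and Wainwright 2013; Jiao and Han 2020] and, for sketched ridge regression, [Liu and Schäfer 2026].

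*Constant step sizes.* [Jain et al. 2018a] show that a constant step size with tail averaging gives a geometrically decaying initial error together with variance $O(1/t)$. They apply this to the averaging of independent runs. Under the finiteness condition, the best constant step has rate $\log\frac{1+\alpha}{1-\alpha}\sim2\alpha$. Theorem B shows that this can be improved by a factor tending to 4, and no further. For example, at $\alpha=1/100$ the constant step rate is about $0.020$, the optimal stable rate is $0.078$, and the Chebyshev rate is $0.201$.

*Momentum.* [Loizou and Richtárik 2020] prove an accelerated rate for the expected iterates of the stochastic heavy ball method on consistent linear systems. [Kidambi et al. 2018] give instances on which this method does not accelerate in mean square. [Jain et al. 2018b] accelerate in mean square by another method, with a gain that depends on a further condition number of $\rho$. Proposition 3.3 concerns the weaker demand that only the expectation be accelerated, and it applies to all rules.

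*Remark 5.1.* The heavy ball method with Polyak's parameters loses mean square stability below the threshold 9. Take $W=\mathbb R$, let $A(z)$ be uniform on $\{\mu_{\min},\mu_{\max}\}$, and let $B(z)=-A(z)w^*$. With $q=e^{-h(\alpha)}$, the error obeys $e_{t+1}=\pm2qe_t-q^2e_{t-1}$ with independent signs. Hence

$$\mathbb E[e_{t+1}^2]=4q^2\,\mathbb E[e_t^2]+q^4\,\mathbb E[e_{t-1}^2].$$

This grows exponentially when $4q^2+q^4>1$, that is, when $1/\alpha>8.35\ldots$.

*Sources of the methods.* The link between analyticity and exponentially accurate estimation from coin tosses is due to [Nacu and Peres 2005]. Unbiased estimation of an approximating Chebyshev polynomial is a standard device for scalar functionals, as in [Wu and Yang 2019]. [Polyanskiy, Suresh, and Wu 2017] use the three lines theorem for a trade-off between bias and variance in population recovery. [Adams et al. 2018] estimate Chebyshev polynomials of a mean matrix by putting independent samples into the three-term recurrence. In its place we use (9), an operator form of the classical recursion for Bernstein polynomials. To our knowledge, the exact exponent $R$ and the threshold 9 are new even for $W=\mathbb R$, as is the role of $\alpha_*$ for operators.

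## 6 Averaging Independent Runs

Let $\bar g$ be the average of $m$ independent runs of a rule, each on $t$ examples. Then

$$\mathbb E\|\bar g-w^*\|^2=\|\mathbb E[g_t]-w^*\|^2+\frac1m\,\mathbb E\|g_t-\mathbb E[g_t]\|^2.\tag{16}$$

**Corollary 6.1.** *Let the family be nondegenerate with $\alpha_*=\alpha$, and let $h=h(\alpha)$. Fix $v>0$, and put $m=\lceil e^{2vt}\rceil$ and $s_v=\max\{s:D(s)\le v\}$. Then*

$$\inf_{g_t}\ \sup_\rho\ \mathbb E\|\bar g-w^*\|^2=\exp\big(-2t\min\{v,\,hs_v\}+o(t)\big).$$

*Proof.* For the upper bound use (10) with $n=\lfloor s_vt\rfloor$. By Proposition 3.2, $\|g_t\|\le Ct^{5/2}(1+e^{vt-nh})$. So (16) is at most $Ct^5(e^{-2vt}+e^{-2nh})$.

For the lower bound, let $\varepsilon^2$ be the supremum of (16) for a given rule. By Theorem B(1) the target is not constant. Hence there are $z,z'$ with different minimizers, and $w^*_{\rho_p}$ has nonzero derivative at some $p\in(0,1)$. The laws of $mt$ examples under $\rho_p$ and $\rho_{p+1/\sqrt{mt}}$ have bounded Kullback–Leibler divergence. Le Cam's two-point bound [Theorem 2.2, Tsybakov 2009] then gives

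$$\varepsilon\ge c/\sqrt{mt}=e^{-vt-o(t)}.$$

By (16), $b_t\le\varepsilon$ and $V_t\le\beta/\mu_{\min}+\varepsilon+\sqrt m\,\varepsilon$. With the last display, this gives $V_t+\beta/\mu_{\max}\le C\sqrt{mt}\,\varepsilon$.

Fix $s>s_v$ and put $n=s(t+1)$. If $\varepsilon\le c_0e^{-nh}$, Proposition 3.3 yields $e^{(t+1)D(s)}\le C\sqrt{mt}$. This is false for large $t$, because $D(s)>v$. Letting $s$ decrease to $s_v$ gives $\varepsilon\ge e^{-hs_vt-o(t)}$. □

*Remark 6.2.* By (2), $hs_v\ge v$ exactly when $v\le R(\alpha)$. So $S$ examples can be split into runs of length $(1+o(1))\log S/(2R(\alpha))$ while keeping the mean square error at $S^{-1+o(1)}$, and the constant cannot be lowered. For small $\alpha$ this length is about $\log S/(16\alpha)$. When $\alpha<1/9$, the full Chebyshev rate $e^{-2ht}$ is recovered at $4^{t+o(t)}$ runs.

## Appendix A: Estimates on Polynomials

**Lemma A.1.** *(1) $R$ is continuous on $(0,1)$. We have $R(a)=h(a)$ if and only if $a\ge1/9$, and $R(a)\sim8a$ as $a\to0$.*

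*(2) Fix $a$ and let $\varphi(s)=D(s)-sh(a)$. Then $\varphi\le0$ on $[0,s(a)]$, with strict inequality in the interior. Moreover there is $c>0$ such that*

$$\varphi(s)\le-c\,(s(a)-s)\ \text{ for }\ \tfrac12s(a)\le s\le s(a),\qquad\varphi(s)\ge c\,(s-s(a))\ \text{ for }\ s>s(a).$$

*Proof.* The function

$$\frac{D(s)}s=\sum_{k\ge1}\frac{s^{2k-1}}{2k(2k-1)}$$

increases continuously and strictly from $0$ to $\log2$ on $[0,1]$. This gives the continuity of $s(a)$ and the sign of $\varphi$. It also shows that $s(a)=1$ exactly when $h(a)\ge\log2$, which means $a\ge1/9$. As $a\to0$ we have $h(a)\sim2\sqrt a$ and $s(a)\sim2h(a)$, so $R(a)\sim8a$.

Take $c=-2\varphi(s(a)/2)/s(a)$. The first inequality in (2) follows from the convexity of $\varphi$. So does the second when $s(a)<1$, since then $\varphi(s(a))=0$. When $s(a)=1$, its left side is infinite. □

The next lemma bounds the unbiased estimator of a polynomial. For $N=2$, bounds of this kind for Chebyshev polynomials appear in [Vinayak et al. 2019]. The growth bound (18) in the proof is the known extremal function of the simplex [Baran 1992]; we include the short argument.

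**Lemma A.2. (Coefficient Estimate.)** *Let $N\ge2$, $m\ge1$ and $\ell\le m$. Let $Q$ be a polynomial of degree at most $\ell$, with coefficients in a complex Banach space, such that $\|Q\|\le1$ on $\Sigma_N$. On the hyperplane $\sum_ip_i=1$ write*

$$Q(p)=\sum_{k_1+\dots+k_N=m}q_k\binom m{k_1,\dots,k_N}p_1^{k_1}\cdots p_N^{k_N}.$$

*Then $\|q_k\|\le(m+1)^{N-1}e^{mD(\ell/m)}$ for every $k$.*

*Proof.* For orthonormal $x,y\in\mathbb R^N$ and $\phi\in\mathbb C$, put $p_i(\phi)=(x_i\cos\phi+y_i\sin\phi)^2$. Then

$$\sum_ip_i(\phi)=1,\qquad\sum_i|p_i(\phi)|=\cosh(2\operatorname{Im}\phi).\tag{17}$$

Every $p$ with $\sum_i p_i=1$ and $\sum_i|p_i|=\cosh\tau$, $\tau\ge0$, has this form with $\operatorname{Im}\phi=\tau/2$. To see this, choose square roots of the $p_i$, and let $u,v\in\mathbb R^N$ be their real and imaginary parts. Then $u\perp v$, $|u|=\cosh(\tau/2)$ and $|v|=\sinh(\tau/2)$. Take $x,y$ in the directions of $u,v$, and $\phi$ purely imaginary.

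Now $Q(p(\phi))$ is a trigonometric polynomial of degree at most $2\ell$, bounded by 1 on the real line. By the maximum principle its norm is at most $e^{2\ell|\operatorname{Im}\phi|}$. Hence

$$\|Q(p)\|\le e^{\ell\tau}\qquad\text{when }\ \sum_ip_i=1,\ \ \sum_i|p_i|=\cosh\tau.\tag{18}$$

Let $H(p)$ be the homogeneous sum in the statement, so that $H(p)=(\sum_ip_i)^m\,Q(p/\sum_ip_i)$. If $\sum_i|p_i|=1$ and $|\sum_ip_i|=1/\cosh\tau$, then (18) and (1) give

$$\|H(p)\|\le e^{\ell\tau}(\cosh\tau)^{-m}\le e^{mD(\ell/m)}.$$

By continuity the bound holds whenever $\sum_i|p_i|=1$. Cauchy's estimate on the torus $|p_i|=k_i/m$ gives, with $0^0=1$,

$$\|q_k\|\binom m{k_1,\dots,k_N}\prod_i\Big(\frac{k_i}m\Big)^{k_i}\le e^{mD(\ell/m)}.$$

The factor multiplying $\|q_k\|$ is the probability of $k$ under the multinomial law with parameter $k/m$. The point $k$ is a mode of this law, because $k_i!/l!\le k_i^{\,k_i-l}$ for all $l\ge0$ when $k_i\geq1$. The law has at most $(m+1)^{N-1}$ atoms, so the factor is at least $(m+1)^{-(N-1)}$. □

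The first step in the last proof is a vector-valued case of the Bernstein–Walsh theorem of [Siciak 1962]. We prove it directly, so that the constants do not depend on the Banach space.

**Lemma A.3.** *Let $N\ge3$ and $a\in(0,1)$. Let $F$ be holomorphic near $\Omega_N(a)$, with values in a complex Banach space, and suppose $\|F\|\le1$ on $\Omega_N(a)$. For each $m\ge1$ there is a function $\tilde F$ of $m$ independent labels with common law $p$ such that*

$$\|\tilde F\|\le Cm^C,\qquad\|\mathbb E[\tilde F]-F(p)\|\le Cm^Ce^{-R(a)m}\quad\text{for all }p\in\Sigma_N.$$

*Here $\tilde F$ does not depend on $p$, and $C$ depends only on $N$ and $a$.*

*Proof.* Let $h=h(a)$, and put $f(x)=F(x_1^2,\dots,x_N^2)$ on the unit sphere of $\mathbb R^N$. We use the following standard facts [Chapter IV, Stein and Weiss 1971]. With respect to the uniform probability measure, the projection onto spherical harmonics of degree $2\ell$ has a kernel $Z_{2\ell}(\langle x,x'\rangle)$. The projection annihilates polynomials of lower degree. The kernel is bounded by the dimension of this space of harmonics, hence by $(2\ell+1)^N$.

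Let $f_\ell$ be this projection of $f$. Fix $x$, and average $f(x\cos\phi+y\sin\phi)$ over unit vectors $y\perp x$. The result is an even, $\pi$-periodic function of $\phi$. By (17) it is holomorphic and bounded by 1 on $|\operatorname{Im}\phi|\le h/2$. It therefore equals $\sum_{j\ge0}a_j\cos2j\phi$ with $\|a_j\|\le2e^{-jh}$.

At $x'=x\cos\phi+y\sin\phi$ we have $\cos2j\phi=T_{2j}(\langle x,x'\rangle)$. So the terms with $j<\ell$ contribute nothing to $f_\ell(x)$, and

$$\|f_\ell(x)\|\le\frac{2(2\ell+1)^N}{1-e^{-h}}\,e^{-\ell h}.\tag{19}$$

Since $f$ is even, it has no components of odd degree. Thus $f=\sum_\ell f_\ell$ uniformly. Each $f_\ell$ is a homogeneous polynomial of degree $2\ell$ that is even in every variable. Hence $f_\ell(x)=Q_\ell(x_1^2,\dots,x_N^2)$ with $Q_\ell$ of degree $\ell$, and $F=\sum_\ell Q_\ell$ on $\Sigma_N$.

Let $q_{\ell,k}$ be the coefficients of $Q_\ell$ from Lemma A.2, and let $\mathbf k$ be the vector of label counts. Define

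$$\tilde F=\sum_{\ell\le s(a)m}q_{\ell,\mathbf k}.$$

Its mean is $\sum_{\ell\le s(a)m}Q_\ell(p)$, so the second bound follows by summing (19) over $\ell>s(a)m$. For $\ell\le s(a)m$, Lemma A.1 gives $mD(\ell/m)\le\ell h$. The first bound then follows from (19) and Lemma A.2. □
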